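\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\q}{\tilde q_0}
\newcommand{\sIn}{\sigma_{\rm in}}
\newcommand{\sOut}{\sigma_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower bound to the error of variance optimization with no short-selling:
$\pi$ is optimal for normal returns at critical ratio two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample variance of $N$ assets observed $T$ times is minimized over long-only
portfolios, for centered normal returns with an arbitrary nonsingular covariance
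matrix and $N,T\to\infty$ in proportion. For independent assets of equal
variance, Kondor, Papp and Caccioli found a phase transition at $N/T=2$, where
the estimated portfolio has $\pi$ times the variance of the true optimum. We ask
whether correlations can do better. We prove that if the transition occurs at
$N/T=r_c$, the variance ratio at the transition is at least $2\pi/r_c$. Thus
$\pi$ is the exact minimum over all markets with $r_c=2$. It remains so if the
ban is replaced by any $N$ linear inequalities that bound the weights, although
one quadratic constraint achieves the value $2$. The reason is a sharp,
dimension-free inequality: for the projection of a standard normal vector onto a
polyhedron defined by $M$ inequalities, the degrees of freedom exceed the
variance by at most $M/(2\pi)$. Among simplicial cones only orthants give
equality. We also bound the error below the transition. For markets with $r_c=2$
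whose unconstrained true optimum is long-only, this bound is attained for
$N/T\le1$ and is tangent to the equal variance solution at $N/T=2$. Finally, as
$r_c\to\infty$ the smallest excess variance at the transition is shown to be of
order $1/\ln r_c$.
\end{abstract}

\section{Introduction}

A ban on short positions protects a portfolio manager against her own data. If
the variance of $N$ assets is estimated from $T$ observations and minimized
under the budget constraint alone, the true variance of the resulting portfolio
exceeds the optimum by a factor $\q=1/(1-r)$, where $r=N/T$. Jagannathan and Ma
\cite{JM} explained why forbidding negative weights reduces this error. Kondor,
Papp and Caccioli \cite{KPC} measured the effect by a replica calculation for
independent normal returns with variances $\sigma_i^2$. The instability moves
from $r=1$ to $r_c=2$, where the in-sample variance vanishes and
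\begin{equation}\label{eq:kpc}
\q\;\longrightarrow\;\pi\,
\frac{\frac1N\sum_i\sigma_i^{-2}}{\big(\frac1N\sum_i\sigma_i^{-1}\big)^2}\;\ge\;\pi .
\end{equation}
Among independent assets, then, nothing beats $\pi$. But diagonal covariance
matrices are a very small family. A pattern of hedges, or a hierarchy of nearly
redundant assets, might put the same $N$ constraints to much better use.

Later work has extended the calculation to a general $\ell_1$ penalty
\cite{KPC2}, related the transition to random geometry \cite{PKE}, described the
long-only optimum of known factor models \cite{GKS}, and studied zero-variance
portfolios with short positions allowed \cite{CDSZ}. The location of the
transition for any covariance matrix follows from the theory of Amelunxen, Lotz,
McCoy and Tropp \cite{ALMT}. The error of least squares under a convex
constraint is described by a fixed point equation, for which Han \cite{Han}
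gives a general theory, and Celentano and Montanari \cite{CM} bound what convex
penalties can achieve. These results do not say how the best error depends on
the number of constraints.

The closest earlier work is geometric. As we shall see, the error at the
transition is controlled by the mean $m_C$ of the projection of a standard
normal vector onto a cone $C\subset\R^N$. Goldstein, Nourdin and Peccati
\cite{GNP} connected this vector with the width of conic phase transitions.
Kabluchko \cite{Kab} recently proved that circular cones maximize $|m_C|$, the
overall maximum being $|m_C|^2=N/4-3/8+o(1)$. For $r_c=2$ this gives $\q\ge2$,
and no argument valid for all cones can give more.

Our purpose is to close the gap between $2$ and $\pi$. We show that a cone
defined by $M$ inequalities has $|m_C|^2\le M/(2\pi)$, and deduce that under a
ban on short positions the error at the transition satisfies
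\begin{equation}\label{eq:main}
\q\,r_c\;\ge\;2\pi
\end{equation}
for every covariance matrix. The equal variance solution of \cite{KPC} is a case
of equality. Throughout, returns are centered, normal and serially independent,
$N$ and $T$ tend to infinity in proportion, and $r\le r_c$. The bounds concern
the constrained minimizer of the sample variance, which is the estimator of
\cite{KPC}. They are not bounds for arbitrary estimators.

In Sec.~2 we set up the problem for a correlated market. Sec.~3 treats a general
convex constraint, as a basis for comparison. Sec.~4 contains the main results:
the geometric inequality, the bounds at and below the critical point, and the
markets that attain them. Sec.~5 is a summary. The longer proofs are given in
four appendices.

\section{Optimizing the variance in a correlated market}

The returns $x_1,\dots,x_T$ are independent $\mathcal N(0,\Sigma)$ vectors in
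$\R^N$, with $\Sigma$ positive definite. The admissible portfolios form a
nonempty, nonrandom, compact convex subset $\A$ of the budget plane
$\sum_iw_i=N$. We say that $\A$ is \emph{given by $M$ inequalities} if it is the
intersection of this plane with $M$ closed half-spaces. The ban on short
positions, $w_i\ge0$, has $M=N$. Put
\[
\sOut^2(w)=\ip{w}{\Sigma w},\qquad
\sIn^2(w)=\frac1T\sum_t\ip{w}{x_t}^2,\qquad
\sigma_*^2=\min_{\A}\sOut^2 .
\]
A \emph{minimizer} is any $\hat w\in\A$ minimizing $\sIn$. Its estimation error
is $\q=\sOut^2(\hat w)/\sigma_*^2$.

It is convenient to pass to the variables $u=\Sigma^{1/2}w/\sigma_*$, which
range over $K=\Sigma^{1/2}\A/\sigma_*$. Then
\[
\sOut/\sigma_*=|u|,\qquad \sIn/\sigma_*=|Gu|/\sqrt T,
\]
where $G$ is a $T\times N$ matrix of independent standard normal entries. The
true optimum becomes the point $v_*$ of $K$ nearest to the origin, and
$|v_*|=1$. Some results need the condition
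\begin{equation}\tag{I}\label{I}
\text{the unconstrained true optimum }\
N\Sigma^{-1}\one/\ip{\one}{\Sigma^{-1}\one}\ \text{ belongs to }\A .
\end{equation}
It implies $\ip{v_*}{u}=1$ for all $u\in K$. Under the ban it reads
$\Sigma^{-1}\one\ge0$, so it holds for independent assets.

\subsection{The critical point}

Let $C$ be the cone generated by $K$ and $C^\circ$ its polar cone. We write
$\Pi$ for Euclidean projection and $g$ for a standard normal vector in $\R^N$.
Recall Moreau's orthogonal decomposition $g=\Pi_Cg+\Pi_{C^\circ}g$. It gives
$|\Pi_Cg|={\rm dist}(g,C^\circ)$, and $\ip gu\le\ip{\Pi_Cg}{u}$ for $u\in C$.
Define
\[
T_c=\E|\Pi_Cg|^2=\E\ip{g}{\Pi_Cg},\qquad m_C=\E\,\Pi_Cg .
\]
An admissible portfolio with $\sIn=0$ exists exactly when the null space of $G$
contains a ray of $C$. By \cite[Theorem I]{ALMT}, this has probability at most
$\epsilon$ if $T\ge T_c+\sqrt{8N\ln(4/\epsilon)}$, and at least $1-\epsilon$ if
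$T\le T_c-\sqrt{8N\ln(4/\epsilon)}$. Thus $T_c$ is the critical sample size. For
independent assets under the ban, $C$ is the orthant and $T_c=N/2$.

We consider arbitrary sequences of problems with $N\to\infty$ and
\begin{equation}\label{eq:limit}
N/T\to r\in(0,\infty),\qquad N/T_c\to r_c\in[1,\infty],\qquad r\le r_c .
\end{equation}
No bound on the spectrum of $\Sigma$ is assumed. We say that $X\le c$ holds
\emph{asymptotically} if, for each $\epsilon>0$, the probability that all
minimizers satisfy $X\le c+\epsilon$ tends to one. Lower bounds are understood
in the same way.

The error at the transition can be defined sample by sample. As observations
accumulate, the set of admissible portfolios with $\sIn=0$ shrinks until it is
empty. We call the members of the last nonempty set the \emph{critical
portfolios}. If $r_c<\infty$, the choice $T=\lfloor T_c-N^{2/3}\rfloor$
satisfies \eqref{eq:limit} with $r=r_c$. With probability tending to one, every
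critical portfolio is a minimizer with $\sIn=0$ for this $T$. Asymptotic
statements about critical portfolios will always be obtained in this way.

\subsection{Reduction to a projection}

Call $(s,\ell)$ a \emph{limit point} if, for each of its neighborhoods, the
probability that some minimizer has $(\sOut/\sigma_*,\sIn/\sigma_*)$ in that
neighborhood does not tend to zero. Since $|Gv_*|/\sqrt T\to1$ in probability,
limit points have $s\ge1$ and $0\le\ell\le1$. By a finite covering, a compact
set without limit points is avoided by all minimizers with probability tending
to one. Each of our bounds can be violated by a margin $\epsilon$ only for
bounded $s$. It therefore suffices to prove them at limit points.

\begin{lemma}\label{lem:red}
Assume \eqref{eq:limit} and let $(s,\ell)$ be a limit point. Put $h=g/\sqrt T$
and $v=\Pi_K(sh)$. Along a subsequence,
\begin{equation}\label{eq:fixed}
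|v|^2\to s^2,\qquad \ip hv\to s-\ell
\end{equation}
in probability, and the expectations converge to the same limits.
\end{lemma}

Equations of this kind are a known consequence of Gordon's comparison theorem
\cite{TOH,Han}. Appendix A proves the version above, which includes $r=r_c$. We
shall use the abbreviations
\[
\eta=1/s^2,\qquad \beta=\ell/s,\qquad \theta=1-r/r_c ,
\]
so that $\eta$ corresponds to $1/\q$ and $\beta$ to $\sIn/\sOut$.

\section{Variance optimization under a general convex constraint}

Let us first see what follows from convexity alone.

\begin{proposition}\label{prop:convex}
Assume \eqref{eq:limit}.

(a) If $r_c<\infty$, the critical portfolios satisfy asymptotically
\[
1/\q\;\le\;\limsup|m_C|^2/T_c\;\le\;1-1/r_c .
\]

(b) Under \eqref{I}, every limit point has $\beta\le\eta$ and
\begin{equation}\label{eq:polar}
(\eta-\theta)\big[(r-1)\eta+\beta^2\big]\le(r-1)(\eta-\beta)^2 .
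\end{equation}
If moreover $r\le1$, then $1/\q\le1-r/r_c$ asymptotically.
\end{proposition}

\begin{proof}
(a) Let $(s,0)$ be a limit point at $r=r_c$. As $v\in C$, Lemma \ref{lem:red}
gives
\[
\E|v/s-\Pi_Ch|^2\le \E|v|^2/s^2+T_c/T-2\,\E\ip hv/s\to0 .
\]
But $\E v\in K$, so $|\E v|\ge1$, and hence $|m_C|/\sqrt T\ge1/s-o(1)$ along the
subsequence. The second inequality follows from
$T_c=\E\ip{g}{\Pi_Cg-m_C}\le\sqrt{N(T_c-|m_C|^2)}$.

(b) Put
\begin{equation}\label{eq:z}
\nu=\ip{sh-v}{v},\qquad z=sh-v-\nu v_* .
\end{equation}
For $u\in K$ we have $\ip zu=\ip{sh-v}{u-v}\le0$, so $z\in C^\circ$. Use
\eqref{eq:fixed} together with $|h|^2\to r$, $\ip h{v_*}\to0$ and
$\ip v{v_*}=1$. In probability,
\[
\nu\to-s\ell,\quad \ip z{v_*}\to s\ell-1,\quad
\ip hz\to s(r-1+\beta),\quad |z|^2\to s^2(r-1+\beta^2/\eta).
\]
The second limit is nonpositive, which means $\beta\le\eta$. The third is
nonnegative, because $|v-v_*|=|\Pi_K(sh)-\Pi_K(0)|\le s|h|$ implies
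$s-\ell\le sr$. Now $\ip hz\le|\Pi_{C^\circ}h|\,|z|$, and
$|\Pi_{C^\circ}h|^2\to r-r/r_c$ by Gaussian concentration. Therefore
\[
(r-1+\beta)^2\le(r-1+\theta)(r-1+\beta^2/\eta),
\]
which rearranges to \eqref{eq:polar}.

Let $r\le1$. The bracket in \eqref{eq:polar} is nonnegative, being proportional
to $\lim|z|^2$. If it is positive, then $\eta\le\theta$. If it vanishes and
$r<1$, then \eqref{eq:polar} forces $\beta=\eta$, so $\eta=1-r\le\theta$. For
$r=1$ it cannot vanish, since $\ip h{v-v_*}\le|h|\,|v-v_*|$ gives
$s-\ell\le\sqrt{s^2-1}$ and thus $\beta>0$.
\end{proof}

Part (a) is attained by an $\ell_2$ constraint. Take $\Sigma$ to be the identity
and impose $\sum_iw_i^2\le qN$ with $q>1$. Then $C$ is a circular cone with
$T_c/N\to1-1/q$ \cite{ALMT}, and every admissible portfolio has
$\q\le q=r_c/(r_c-1)$. The best convex constraint with $r_c=2$ thus has critical
error $2$. To reach $\pi$ we must use the fact that the ban consists of only $N$
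inequalities.

\section{The limits of optimization with no short positions}

\subsection{The contribution of a single constraint}

For $v=\Pi_P(g)$, the number $\E\ip gv$ is known in statistics as the degrees of
freedom of the projection \cite{MW}. When $P$ is an affine subspace it equals
the variance $\E|v-\E v|^2$. Inequality constraints make the variance smaller.
Our main geometric result says that each of them saves at most $1/(2\pi)$,
however they are arranged.

\begin{theorem}\label{thm:geom}
Let $P\subset\R^N$ be a nonempty intersection of an affine subspace with $M$
closed half-spaces, and let $v=\Pi_P(g)$. Then
\begin{equation}\label{eq:geom}
\E\ip gv-\E|v-\E v|^2\le\frac{M}{2\pi}.
\end{equation}
In particular, a cone $C$ defined by $M$ linear inequalities has
$|m_C|^2\le M/(2\pi)$. For $C=\Sigma^{1/2}\R_+^N$, the equality
$|m_C|^2=N/(2\pi)$ holds if and only if $\Sigma$ is diagonal.
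\end{theorem}

The proof is in Appendix B, and the idea is as follows. Each constraint has a
slack $y_i(g)$ and a Lagrange multiplier $\lambda_i(g)$, and the left side of
\eqref{eq:geom} equals $\sum_i\E y_i\,\E\lambda_i$. Neither factor can be
bounded on its own. However, a large slack at one point and a large multiplier
at another force the points to be far apart:
$y_i(a)\lambda_i(b)\le|a-b|^2/4$. Gaussian isoperimetry and the
Pr\'ekopa--Leindler inequality turn this into
$\E y_i\,\E\lambda_i\le1/(2\pi)$.

As a by-product, the variance of the conic intrinsic volumes of $C$, which sets
the width of the transition, is at most $M/\pi$. Indeed, it is at most
$2|m_C|^2$ by \cite[Theorem 4.1]{GNP}. For simplicial cones this gives $N/\pi$,
while the maximum over all cones is asymptotic to $N/2$ \cite{Kab}.

\subsection{The lower bound and the critical point}

Without constraints, and for $r<1$, the in-sample and out of sample variances
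are $1-r$ and $1/(1-r)$ times the true optimum, so that
$\sIn\sOut=\sigma_*^2$ in the limit \cite{KPC}. Theorem \ref{thm:geom} restricts
how far constraints can improve on this relation.

\begin{theorem}\label{thm:port}
Assume \eqref{eq:limit}, and let $\A$ be given by $M$ inequalities with
$M/(2\pi T)\to\kappa<\infty$. For any covariance matrices, asymptotically
\begin{equation}\label{eq:port}
\frac1{\q}-\frac{\sIn}{\sOut}\le\kappa .
\end{equation}
For the ban on short positions, $\kappa=r/(2\pi)$.
\end{theorem}

\begin{proof}
Let $(s,\ell)$ be a limit point. Theorem \ref{thm:geom} for $P=(\sqrt T/s)K$
states, in the notation of Lemma \ref{lem:red}, that
\[
s\,\E\ip hv-\E|v|^2+|\E v|^2\le\frac{s^2M}{2\pi T}.
\]
Since $|\E v|\ge1$, the limit gives $1-s\ell\le\kappa s^2$, that is,
$\eta-\beta\le\kappa$.
\end{proof}

Critical portfolios have $\sIn=0$, so we obtain \eqref{eq:main}.

\begin{corollary}\label{cor:pi}
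Let $\A$ be given by $N$ inequalities, for example by the ban on short
positions. For any covariance matrices with $N/T_c\to r_c<\infty$, the critical
portfolios satisfy $\q\ge2\pi/r_c$ asymptotically. In particular $\q\ge\pi$ when
$r_c=2$.
\end{corollary}

In the equal variance solution of \cite{KPC}, $\sOut/\sIn$ equals $1+\Delta$,
where $\Delta$ is the susceptibility. In that language \eqref{eq:port} reads
$1/\q\le1/(1+\Delta)+r/(2\pi)$: once the susceptibility diverges, only the
constraints keep the error finite. Note also that multiplying each $x_t$ by a
positive scalar does not change the critical portfolios. The corollary therefore
holds for multivariate Student returns with finite variance as well.

\subsection{The approach to the critical point}

Under \eqref{I} the in-sample variance can be eliminated from the bound.
Proposition \ref{prop:convex}(b) has already covered $r\le1$.

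\begin{theorem}\label{thm:curve}
In the setting of Theorem \ref{thm:port}, assume \eqref{I} and $r>1$. Then
$1/\q\le\eta_0$ asymptotically, where $\eta_0$ is the unique root in
$[\max(\kappa,\theta),\infty)$ of
\begin{equation}\label{eq:cubic}
(\eta-\theta)\big[(r-1)\eta+(\eta-\kappa)^2\big]=(r-1)\kappa^2 .
\end{equation}
\end{theorem}

\begin{proof}
On this interval the left side is strictly increasing and unbounded, and at the
left endpoint it is at most $(r-1)\kappa^2$. So the root exists and is unique. A
limit point has $0\le\eta-\beta\le\kappa$, by Proposition \ref{prop:convex}(b)
and the proof of Theorem \ref{thm:port}. If $\eta<\max(\kappa,\theta)$ there is
nothing to prove. Otherwise $\beta\ge\eta-\kappa\ge0$, and \eqref{eq:polar}
shows that the left side of \eqref{eq:cubic} is at most the right side. Hence
$\eta\le\eta_0$.
\end{proof}

As $r\to r_c$ we have $\eta_0-\kappa\to0$. Under \eqref{I}, the bound
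$2\pi/r_c$ is therefore also obtained by approaching the transition from below,
as was done in \eqref{eq:kpc}.

\subsection{Markets that attain the bounds}

Let $Z$ be a standard normal variable, with density $\phi$ and distribution
function $\Phi$. As in \cite{KPC}, let $\Psi(x)=\int_{-\infty}^x\Phi=\E(Z+x)_+$.
We also need
\[
V(x)={\rm Var}\,(Z+x)_+=\Phi(x)-\Psi(x)\Psi(-x).
\]
For fixed $\gamma>0$ consider the equicorrelated market
$\Sigma_\gamma={\rm Id}+(\gamma^2-1)\one\one^{\top}/N$, which satisfies
\eqref{I}.

\begin{proposition}\label{prop:ex}
Impose the ban on short positions.

(a) The market $\Sigma_\gamma$ has $r_c=1/\Phi(x_c)$, where
$\gamma^2=\Psi(-x_c)/\Psi(x_c)$. Every $r_c\in(1,\infty)$ occurs. For
$r\le r_c$, uniformly over the minimizers and in probability,
\begin{equation}\label{eq:ex}
\frac1\q\to1-rV(x),\qquad \frac{\sIn}{\sOut}\to1-r\Phi(x),
\qquad\text{where}\quad V(x)+\gamma^2\Psi(x)^2=\frac1r .
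\end{equation}
The critical portfolios have $\q\to\Phi(x_c)/[\Psi(x_c)\Psi(-x_c)]$.

(b) Add to $\Sigma_\gamma$ one independent asset whose variance tends to zero
sufficiently fast with $N$. Then \eqref{I} still holds, $r_c$ is unchanged, and
$1/\q\to1-r/r_c$ for $r<r_c$.
\end{proposition}

The proof is in Appendix C. For $\gamma=1$, \eqref{eq:ex} is the equal variance
solution of \cite{KPC}, with $x_c=0$, $r_c=2$ and critical error $\pi$. So
Corollary \ref{cor:pi} is attained at $r_c=2$.

Theorem \ref{thm:port} is attained at every $r\le2$. To see this, choose
$\gamma^2=1+\pi(2-r)/r$. Then $r_c\ge2$ and $x=0$, and the left side of
\eqref{eq:port} tends to $r\Psi(0)^2=r/(2\pi)$.

By part (b) and Proposition \ref{prop:convex}(b), for $r\le1$ the smallest error
among markets satisfying \eqref{I} with a given $r_c\in(1,\infty)$ is exactly
$1/(1-r/r_c)$.

Table \ref{tab} compares the bounds with the examples for $r_c=2$. A gap remains
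for $1<r<2$, but it closes to first order at the transition. Expanding
\eqref{eq:cubic}, and \eqref{eq:ex} with $\gamma=1$, gives in both cases
\[
\frac1\q=\frac1\pi+\Big(\frac12-\frac1\pi\Big)\Big(1-\frac r2\Big)
+O\big((2-r)^2\big).
\]

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
$r$ & 0.5 & 1 & 1.25 & 1.5 & 1.75 & 2\\ \hline
lower bound & 1.333 & 2 & 2.298 & 2.605 & 2.893 & $\pi$\\
independent, equal variances & 1.616 & 2.178 & 2.434 & 2.679 & 2.914 & $\pi$\\
one nearly riskless asset added & 1.333 & 2 & 2.667 & 4 & 8 & --
\end{tabular}
\caption{\footnotesize\it The error $\q$ under the ban on short positions. The
lower bound applies to all markets with $r_c=2$ that satisfy \eqref{I}.}
\label{tab}
\end{table}

\subsection{Large critical ratios and additional constraints}

Corollary \ref{cor:pi} is empty for $r_c\ge2\pi$, and Theorem \ref{thm:port}
weakens as constraints are added. An entropy argument, given in Appendix D,
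covers both situations.

\begin{proposition}\label{prop:ent}
The critical portfolios satisfy the following bounds asymptotically, for any
covariance matrices.

(a) Under the ban on short positions with $r_c<\infty$,
$\ \q\ge1+1/(1+2\ln r_c)$.

(b) If $r_c=2$ and $\A$ is given by $M$ inequalities with $M/N\to\mu<\infty$,
then $1/\q\le\frac12-\frac1{4e\mu}$.
\end{proposition}

For the critical portfolios of $\Sigma_\gamma$, the normal tail estimates give
$1-1/\q=V(x_c)/\Phi(x_c)\sim2/x_c^2\sim1/\ln r_c$ as $r_c\to\infty$. Part (a)
thus determines the smallest excess $\q-1$ within a factor $2+o(1)$. It decays
logarithmically, whereas the $\ell_2$ constraint of Sec.~3 achieves
$1/(r_c-1)$. Part (b) shows that no system of $O(N)$ linear inequalities matches
the $\ell_2$ constraint at $r_c=2$.

\section{Summary}

We have studied how small the error of long-only variance optimization can be
when the covariance matrix of the normal returns is arbitrary. In the
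high-dimensional limit, the product of the critical ratio and the error at the
transition is at least $2\pi$. The pair $(2,\pi)$ found in \cite{KPC} for
independent assets of equal variance minimizes this product over all markets,
and over all bounded admissible sets given by $N$ linear inequalities.

The explanation is that one inequality can reduce the variance of a Gaussian
projection below its degrees of freedom by at most $1/(2\pi)$. Orthogonal
constraints, each active half of the time, already achieve this amount.
Correlations can move the transition, but they cannot make the constraints
reinforce each other.

Two questions are not settled here. For $r_c=2$ and $1<r<2$ we have only
bracketed the smallest error, as in Table \ref{tab}. For $r_c\ne2$ we have not
determined the smallest critical error exactly. The equicorrelated markets of
Proposition \ref{prop:ex} are natural candidates, but we have no proof of their
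optimality.

\appendix

\section{Derivation of the fixed point equations}

We use the Gaussian min-max theorem in the form of \cite[Theorem 3]{TOH}, with
the maximization taken over the unit ball of $\R^T$. For a nonempty compact
$S\subset\R^N$ and an independent standard normal $g'\in\R^T$, put
\[
L(S)=\min_{u\in S}\frac{|Gu|}{\sqrt T},\qquad
L'(S)=\min_{u\in S}\Big(\frac{|g'|}{\sqrt T}|u|-\ip hu\Big)_+ .
\]
The theorem states that, for every real $c$,
\begin{align}
\PP(L(S)<c)&\le2\,\PP(L'(S)\le c),\label{eq:g1}\\
\PP(L(S)>c)&\le2\,\PP(L'(S)\ge c)\quad\text{if $S$ is convex}.\label{eq:g2}
\end{align}
Below, $o_P(1)$ denotes a quantity that tends to zero in probability.

\begin{proof}[Proof of Lemma \ref{lem:red}]
The point $v=\Pi_K(sh)$ attains
\[
D=\max_{u\in K}\Big(\ip hu-\frac{|u|^2}{2s}\Big).
\]
Put $a=(\E|v|^2)^{1/2}$ and $\omega=\E\ip hv$. Both are bounded in $N$, because
$|v|\le1+s|h|$. As functions of $g$, $|v|$ is $s/\sqrt T$-Lipschitz and $D$ has
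gradient $v/\sqrt T$. By the Gaussian Poincar\'e inequality both have variance
$O(1/T)$. Since $\ip hv=D+|v|^2/(2s)$, it follows that
\begin{equation}\label{eq:conc}
|v|=a+o_P(1),\qquad D=\omega-\frac{a^2}{2s}+o_P(1),\qquad
\ip hv=\omega+o_P(1).
\end{equation}

As $v\in C$, we have $\omega\le\E(|v|\,|\Pi_Ch|)\le a\sqrt{T_c/T}$. The
assumption $r\le r_c$ therefore gives $a-\omega\ge-o(1)$. Taking $u=v$ in
$L'(K)$ and using \eqref{eq:g2}, we find
\begin{equation}\label{eq:up}
L(K)\le a-\omega+o_P(1).
\end{equation}

Next let $S_\epsilon=\{u\in K:\,||u|-s|\le\epsilon\}$. For $u\in S_\epsilon$,
\[
|u|-\ip hu\ge|u|-\frac{|u|^2}{2s}-D
=\frac s2-\frac{(|u|-s)^2}{2s}-D\ge\frac s2-\frac{\epsilon^2}2-D .
\]
Whenever $S_\epsilon$ is nonempty, \eqref{eq:g1} and \eqref{eq:conc} then give
\begin{equation}\label{eq:low}
L(S_\epsilon)\ge a-\omega+\frac{(a-s)^2}{2s}-\frac{\epsilon^2}2-o_P(1).
\end{equation}

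Because $(s,\ell)$ is a limit point, there is a subsequence along which, with
probability bounded away from zero, $L(S_\epsilon)=L(K)$ and
$|L(K)-\ell|\le\epsilon$. The numbers $a$ and $\omega$ are not random, so
\eqref{eq:up} and \eqref{eq:low} imply along this subsequence
\[
(a-s)^2\le s\epsilon^2+o(1),\qquad
|a-\omega-\ell|\le\epsilon+\epsilon^2/2+o(1).
\]
A diagonal subsequence with $\epsilon\to0$ has $a\to s$ and $\omega\to s-\ell$.
Together with \eqref{eq:conc}, this proves the lemma.
\end{proof}

\section{The inequality for slacks and multipliers}

We need two classical results and their cases of equality.

\emph{Gaussian isoperimetry} \cite{Bor}. If $\PP(g\in A)=\Phi(t)$ and $d>0$, the
open $d$-neighborhood of $A$ has probability at least $\Phi(t+d)$. Equality
forces $A$ to be a half-space up to a null set \cite[Theorem 1]{BJ}.

\emph{The Pr\'ekopa--Leindler inequality} (see \cite{Gar}). Let $p_1,p_2,p\ge0$
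be integrable on $\R$, with $p_1(t_1)p_2(t_2)\le p(\frac{t_1+t_2}2)^2$ for all
$t_1,t_2$. Then $\int p_1\int p_2\le(\int p)^2$. If the two sides are equal and
positive, then $p_1(t)=c\,p(t-t_0)$ and $p_2(t)=p(t+t_0)/c$ almost everywhere,
for some $c>0$ and $t_0\in\R$ \cite{Dub}.

Applying a geometric inequality to level sets and finishing with a
one-dimensional Pr\'ekopa--Leindler inequality is the scheme of Ball's proof of
the functional Santal\'o inequality \cite{Ball}. We use it here in Gauss space.

\begin{lemma}\label{lem:two}
Let $f_1,f_2\ge0$ be Borel functions on $\R^N$ with finite Gaussian means, such
that
\begin{equation}\label{eq:two}
f_1(a)f_2(b)\le|a-b|^2/4\qquad\text{for all }a,b .
\end{equation}
Then $\E f_1(g)\,\E f_2(g)\le1/(2\pi)$. If equality holds and both functions are
continuous and positively homogeneous of degree one, then $f_1(a)=c\ip na_+$ and
$f_2(a)=c^{-1}\ip{-n}{a}_+$ for a unit vector $n$ and some $c>0$.
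\end{lemma}

\begin{proof}
Let $F_j(t)=\sup\{\alpha>0:\PP(f_j(g)>\alpha)>\Phi(-t)\}$, with
$\sup\emptyset=0$. This is the nondecreasing rearrangement of $f_j$, and
$F_j(Z)$ has the law of $f_j(g)$.

Suppose $0<\alpha_j<F_j(t_j)$ for $j=1,2$. The sets $A_j=\{f_j>\alpha_j\}$ have
probabilities greater than $\Phi(-t_j)$. By \eqref{eq:two} their distance is at
least $d=2\sqrt{\alpha_1\alpha_2}$. The open $d$-neighborhood of $A_1$ misses
$A_2$, so isoperimetry gives $\Phi(d-t_1)\le\Phi(t_2)$, that is,
$d\le t_1+t_2$. Letting $\alpha_j\uparrow F_j(t_j)$, we obtain
\[
F_1(t_1)F_2(t_2)\le\Big(\frac{t_1+t_2}2\Big)_+^2 ,
\]
which is also trivially true when one factor vanishes. Put $p_j=F_j\phi$ and
$p(t)=t_+\phi(t)$. Then
\begin{equation}\label{eq:pl}
p_1(t_1)p_2(t_2)\le p\Big(\frac{t_1+t_2}2\Big)^2e^{-(t_1-t_2)^2/4}.
\end{equation}
Since $\int p=1/\sqrt{2\pi}$, the Pr\'ekopa--Leindler inequality proves the
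bound.

Suppose equality holds. Then $p_1(t+t_0)p_2(t-t_0)=p(t)^2$ for almost every $t$,
and \eqref{eq:pl} forces $t_0=0$. So $f_1(g)$ and $f_2(g)$ have the laws of
$cZ_+$ and $Z_+/c$. The sets $\{f_1>c\}$ and $\{f_2>1/c\}$ each have probability
$\Phi(-1)$, and their distance is at least $2$. The $2$-neighborhood of either
one thus has probability at most $\Phi(1)$, which is equality in isoperimetry.
Up to null sets, they are half-spaces $\{\ip na>1\}$ and $\{\ip{n'}a>1\}$ with
unit normals. Homogeneity determines all other level sets, and by continuity
$f_1(a)=c\ip na_+$ and $f_2(a)=\ip{n'}a_+/c$ everywhere. Finally, \eqref{eq:two}
with $a=b$ gives $f_1f_2=0$, so $n'=-n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
The projection depends only on the component of $g$ parallel to the affine
subspace, and adding a constant vector to $v$ does not change the left side of
\eqref{eq:geom}. We may therefore work within that subspace and write
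$P=\{u:\ip{n_i}u\ge c_i,\ i\le M\}$.

For a point $a$, let $v(a)=\Pi_P(a)$ and $y_i(a)=\ip{n_i}{v(a)}-c_i\ge0$. The
optimality conditions provide multipliers with
\begin{equation}\label{eq:kkt}
v(a)-a=\sum_i\lambda_i(a)n_i,\qquad \lambda_i(a)\ge0,\qquad
\lambda_i(a)y_i(a)=0 .
\end{equation}
By Carath\'eodory's theorem we can require the normals indexed by
$J(a)=\{i:\lambda_i(a)>0\}$ to be linearly independent. Choose the first
possible index set in a fixed order. The $\lambda_i$ and $y_i$ are then affine
on each of finitely many Borel sets that partition the space, so they have
finite Gaussian means.

For two points $a,b$ put $\delta=v(a)-v(b)$. From \eqref{eq:kkt},
\begin{align}
\ip{\delta}{a-b-\delta}
&=-\sum_i\big(\lambda_i(a)-\lambda_i(b)\big)\big(y_i(a)-y_i(b)\big)\notag\\
&=\sum_i\big(y_i(a)\lambda_i(b)+y_i(b)\lambda_i(a)\big).\label{eq:id}
\end{align}
The left side equals $|a-b|^2/4-|\delta-(a-b)/2|^2$, and every term on the right
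is nonnegative. So each pair $(y_i,\lambda_i)$ satisfies \eqref{eq:two}. Now
average \eqref{eq:id} over independent standard normal $a,b$ and divide by two.
By Lemma \ref{lem:two},
\[
\E\ip gv-\E|v-\E v|^2=\sum_{i=1}^M\E y_i\,\E\lambda_i\le\frac M{2\pi}.
\]
For a cone, $\ip gv=|v|^2$, so the left side is $|\E v|^2$.

For $C=\Sigma^{1/2}\R^N_+$ the normals $n_i$ are the columns of $\Sigma^{-1/2}$.
They form a basis, so $y_i$ and $\lambda_i$ are continuous and homogeneous. If
$|m_C|^2=N/(2\pi)$, every pair gives equality in Lemma \ref{lem:two}. On $C$ we
have $y_i(a)=\ip{n_i}a$. Hence $y_i(a)=\ip{n_i}a_+$ everywhere, and
$\lambda_i(a)$ is a positive multiple of $\ip{-n_i}a_+$. At $a=-n_j$ the
projection is $0$ and only the $j$th multiplier is nonzero. For $i\ne j$ both
$y_i$ and $\lambda_i$ vanish there, which gives $\ip{n_i}{n_j}=0$. Thus
$\Sigma^{-1}$ is diagonal. Conversely, for diagonal $\Sigma$ the cone is the
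orthant, and each coordinate of $m_C$ is $\E Z_+=1/\sqrt{2\pi}$.
\end{proof}

\section{The equicorrelated market}

We prove Proposition \ref{prop:ex}. Limits of random quantities are in
probability.

\emph{The projection.} For $\Sigma_\gamma$ we have $v_*=\one/\sqrt N$, and $K$
consists of the points $v_*+(w-\one)/(\gamma\sqrt N)$ with $w\ge0$ and
$\sum_iw_i=N$. For any $s>0$, the point $v=\Pi_K(sh)$ has weights
$w_i=\gamma s\sqrt{N/T}\,(g_i+\xi_N)_+$, where the budget constraint fixes the
threshold $\xi_N$. By monotonicity and the law of large numbers, $\xi_N\to x$
and
\begin{equation}\label{eq:lln}
\gamma s\sqrt r\,\Psi(x)=1,\qquad |v|^2\to1+s^2rV(x),\qquad
\ip hv\to sr\Phi(x).
\end{equation}
These formulae hold for every $r>0$.

\emph{The critical ratio.} The function $\Psi(-x)/\Psi(x)$ decreases from
$\infty$ to $0$, so $\gamma\mapsto x_c$ is a bijection onto $\R$. By definition
of $x_c$, $V(x_c)+\gamma^2\Psi(x_c)^2=\Phi(x_c)$. Take $r=1/\Phi(x_c)$, and
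choose $s$ so that $x=x_c$ in \eqref{eq:lln}. Then $|v|\to s$, $\ip hv\to s$,
and $\nu\to0$ in \eqref{eq:z}. Since $v\in C$ and $z\in C^\circ$,
\[
\frac{\ip hv}{|v|}\le|\Pi_Ch|\le\Big|h-\frac zs\Big|=\frac{|v+\nu v_*|}{s}.
\]
Both ends tend to one. By Gaussian concentration $T_c/T\to1$, which proves
$r_c=1/\Phi(x_c)$.

\emph{Boundedness of the minimizers.} Choose $b>0$ with $r\,\E(Z-b)_+^2<1/4$.
Admissible weights satisfy $\ip gw\le|(g-b\one)_+|\,|w|+bN$, and the
corresponding $u\in K$ has $|w|/\sqrt N\le\gamma|u|+|\gamma-1|$. Hence there is
a constant $c$ such that, with probability tending to one,
$\ip hu\le|u|/2+c$ for all $u\in K$. Put $R=8\max(c,1)$ and apply \eqref{eq:g1}
to $\{u/|u|:u\in K,\ |u|\ge R\}$. With probability tending to one, all such $u$
have $|Gu|/\sqrt T\ge|u|/4\ge2$, so none is a minimizer.

\emph{The limit.} For $r\le r_c$, comparison of \eqref{eq:lln} with Lemma
\ref{lem:red} shows that every limit point has
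\[
\eta=1-rV(x)=\gamma^2r\Psi(x)^2,\qquad \beta=1-r\Phi(x).
\]
Since $V'=2\Psi(1-\Phi)>0$, the function $V+\gamma^2\Psi^2$ increases from $0$
to $\infty$. So $x$, and with it the limit point, is unique. Boundedness now
gives \eqref{eq:ex}. At $r=r_c$ we have $x=x_c$, which gives the error of the
critical portfolios. This proves (a).

\emph{A nearly riskless asset.} Let $C'$ be the cone of $\Sigma_\gamma$, and let
the added asset be the first one, with variance $\sigma_1^2$. The condition
$\Sigma^{-1}\one\ge0$ is preserved. The new cone is $C=\R_+\times C'$ for every
$\sigma_1$, so $T_c$ increases by $1/2$. We have
$K=\{u\in C:\ip{v_*}u=1\}$, with $v_*$ proportional to $\Sigma^{-1/2}\one$.

Fix $N$ and let $\sigma_1\to0$. Then $v_*$ tends to the first basis vector.
Limits of points of $K$ lie in $K_0=\{1\}\times C'$, and each $u\in K_0$ is the
limit of $u/\ip{v_*}u\in K$. Hence $\Pi_K\to\Pi_{K_0}$ pointwise. The
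convergence is uniform on bounded sets, because projections are $1$-Lipschitz.
Choose $\sigma_1$ so small that the two projections differ by at most $1/N$ on
the ball of radius $N$. Then $|v|^2\to1+s^2r/r_c$ for every $s$, and Lemma
\ref{lem:red} gives $\eta=1-r/r_c$ at every limit point.

Finally, \eqref{eq:g1} applied to the unit vectors of $C$ gives
$\sIn/\sOut\ge1-\sqrt{r/r_c}-o_P(1)$. The minimizers are thus bounded for
$r<r_c$, and (b) follows. \qed

\section{The entropy of the active constraints}

We prove Proposition \ref{prop:ent} by the argument behind Shannon's lower bound
in rate distortion theory \cite{CT}. Let $C$ be defined by $M'$ homogeneous
inequalities. For the ban $M'=N$. In general $M'=M+1$ suffices: homogenize the
constraints with the budget equation and add $\sum_iw_i\ge0$.

Let $J=J(g)$ be the index set of Appendix B. By \eqref{eq:kkt},
$\Pi_Cg=Q_Jg$, where $Q_J$ is the orthogonal projection onto
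$\{n_i:i\in J\}^\perp$ and has rank $N-|J|$. The Lipschitz map $\Pi_C$ has
Jacobian $Q_J$ almost everywhere, so Gaussian integration by parts gives
$\E|J|=N-T_c$.

Write $H$ for the Shannon entropy of $J$ and $\mathcal S$ for differential
entropy. For $0<t\le1/2$ put $Y=\Pi_Cg-tg$. Given $J$, this is an invertible
linear image of $g$, with determinant of modulus $(1-t)^{N-|J|}t^{|J|}\ge t^N$.
Since $J$ is a function of $g$,
\[
\mathcal S(Y)\ge\mathcal S(Y\,|\,J)\ge\mathcal S(g\,|\,J)+N\ln t
=\frac N2\ln(2\pi e\,t^2)-H .
\]
The normal law maximizes entropy at given variance, so
$\E|Y-\E Y|^2\ge Nt^2e^{-2H/N}$. The left side equals
$T_c-|m_C|^2-2tT_c+t^2N$. Therefore
\begin{equation}\label{eq:ent}
\frac{|m_C|^2}{T_c}\le1-2t+\frac{Nt^2}{T_c}\big(1-e^{-2H/N}\big).
\end{equation}

By subadditivity and concavity of entropy, a random subset of $M'$ elements with
mean size $k$ has entropy at most $k\ln(eM'/k)$.

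For (a), apply this to the complement of $J$. It gives $H\le T_c\Lambda$ with
$\Lambda=1+\ln(N/T_c)$. Use $1-e^{-x}\le x$ and $t=1/(2\Lambda)$ in
\eqref{eq:ent} to get $|m_C|^2/T_c\le1-1/(2\Lambda)$.

For (b), apply it to $J$ itself. It gives $2H/N\le\ln(2e\mu)+o(1)$. With $t=1/2$
we get $|m_C|^2/T_c\le\frac12-\frac1{4e\mu}+o(1)$.

In both cases Proposition \ref{prop:convex}(a) completes the proof. \qed

\end{document}
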